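\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[ACE with a fixed number of neighbors]{Spectral Convergence of Alternating Conditional Expectations with a Fixed Number of Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The alternating conditional expectations (ACE) algorithm estimates the maximal correlation $\rho$ of two random vectors by smoothing against each of them in turn. We analyze it for leave-one-out $k$-nearest-neighbor averages with $k$ fixed, so that each smoothing step is inconsistent. Assuming only finite mean square contingency and $\rho<1$, we prove that the eigenvalues of the iteration outside the disc of radius $1/k$ converge, without bias, to the squared canonical correlations. Thus $k$ neighbors suffice to estimate $\rho$ consistently whenever $k\rho^2>1$. If the density ratio is bounded and the optimal transformation is unique, the squared correlation between it and the output of ACE tends to $(k\rho^2-1)/((k-1)\rho^2)$. The threshold cannot be lowered within the class of neighbor rules considered.
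\end{abstract}

\maketitle

\section{Introduction}

The maximal correlation of a random pair $(X,Y)$ is the largest correlation between a function of $X$ and a function of $Y$~\cite{Renyi}. This number and the functions attaining it are the targets of nonlinear canonical correlation analysis (CCA), a basic method for learning representations from two views. The ACE algorithm of Breiman and Friedman~\cite{BF} computes them by alternating between two regressions. With nearest-neighbor regression, it is the power method for a sparse nonsymmetric random matrix.

Breiman and Friedman proved consistency when the number of iterations is held fixed and the number $k$ of neighbors grows. They left open whether the iteration with such smoothers converges on the data, and whether its limit is consistent. Later guarantees, for sieve estimators~\cite{Koyak} and kernel CCA~\cite{FBG}, also use an amount of averaging that grows with the sample size. Sparse implementations of nonparametric CCA, on the other hand, use few neighbors~\cite{MWL}. For fixed $k$, consistency is known for dependence measures that are averages over the edges of a neighbor graph~\cite{Chatterjee,AC}. We know of no such result for the maximal correlation.

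There are two obstacles. For fixed $k$ the smoothers have non-vanishing variance, so the iteration matrix is not a small perturbation of the population operator. Moreover, one spurious eigenvalue is enough to capture the power method, and the local limit of the graphs cannot exclude one.

In this paper we determine the limit of ACE for fixed $k$ when no point is counted among its own neighbors. Every squared canonical correlation above $1/k$ is estimated consistently, and all other eigenvalues have modulus at most $1/k+o_P(1)$ (Theorem~\ref{thm:main}). This holds in any dimension, for arbitrary marginals, and without smoothness. Convergence of the algorithm follows (Corollary~\ref{cor:ace}). We also compute the exact limiting error of the estimated transformation (Theorem~\ref{thm:vec}) and show what fails below the threshold (Proposition~\ref{prop:sharp}).

The condition $k\rho^2>1$ is a Kesten--Stigum condition~\cite{KS}. It appears because a walk that alternates between two loopless neighbor graphs cannot backtrack. The closest earlier results concern non-backtracking and asymmetric spectral methods for sparse block models, graphons and matrix completion~\cite{Krzakala,BLM,ALS,BCN}. In those models the edges are independent given the latent variables. Here both graphs are functions of the sample, each contains many short cycles, and the two are dependent. We locate the eigenvalues through tightness of the characteristic polynomial, following Bordenave, Chafa\"i and Garc\'ia-Zelada~\cite{BCG} and, for sparse matrices, \cite{Coste,CLZ}. The main new step is a second moment bound for this polynomial that uses little about the graphs beyond their degrees and their symmetry under relabeling.

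\section{Background}

\subsection{Maximal Correlation}

Let $X$ and $Y$ take values in Euclidean spaces and have laws $\mu$ and $\nu$. The pair has \emph{finite mean square contingency} if its law has a density $r\in L^2(\mu\otimes\nu)$ with respect to $\mu\otimes\nu$. Then
$$
Tg(x)=\E[g(Y)\mid X=x]=\int r(x,y)g(y)\,d\nu(y)
$$
is a Hilbert--Schmidt operator from $L^2(\nu)$ to $L^2(\mu)$. Its singular values $1=\rho_0\ge\rho_1\ge\cdots$ are the canonical correlations, and $\rho_1$ is the maximal correlation. We put $\lambda=\rho_1^2$. If $1>\rho_1>\rho_2$, the unit eigenfunction $\theta$ of $T^*T$ for $\lambda$ is unique up to sign. It is the optimal transformation of $Y$.

\subsection{Neighbor Graphs and ACE}

A \emph{$k$-neighbor rule} assigns a directed graph on $[n]=\{1,\dots,n\}$ to an i.i.d.\ sample $X_1,\dots,X_n$, possibly using auxiliary randomness. We require three properties.
\begin{itemize}
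\item[(N1)] There are no loops, every out-degree is $k$, and every in-degree is at most a constant $\Delta$.
\item[(N2)] Relabeling the sample relabels the graph (in law, if the rule is randomized).
\item[(N3)] For bounded measurable $f$, $n^{-1}\sum_{i\to j}|f(X_i)-f(X_j)|\to0$ in probability.
\end{itemize}
The main example joins each point of $\R^d$ to the $k$ nearest other points, with ties broken by $|U_i-U_j|$ for independent uniform variables $U_i$. This is the nearest-neighbor graph of the points $(X_i,\eta U_i)$ for small $\eta$, so Stone's cone lemma~\cite{Stone} gives (N1) with $\Delta=C_dk$. The distance from $X_1$ to its $k$-th neighbor tends to zero in probability. Hence the expectation of the sum in (N3) tends to zero for bounded uniformly continuous $f$, and by (N1) and approximation for all $f\in L^1(\mu)$. No condition on $\mu$ is needed. On the line, two-sided rank windows that omit the center are another example.

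Given i.i.d.\ pairs $(X_i,Y_i)_{i\le n}$, we build an $X$-graph and a $Y$-graph. Let $A$ and $B$ be their adjacency matrices divided by $k$, and let
$$
M=BA.
$$
Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$, and let $P$ subtract the mean from a vector.

\begin{algorithm}[H]
\caption{ACE with $k$ neighbors}\label{alg:ace}
\begin{algorithmic}
\REQUIRE The matrices $A,B$ and a starting vector $\theta^{(0)}\in\R^n$.
\FOR{$t=1,2,\dots$}
\STATE Smooth against $X$: $\phi^{(t)}=A\theta^{(t-1)}$.
\STATE Smooth against $Y$: $\lambda^{(t)}=\|PB\phi^{(t)}\|_n$ and $\theta^{(t)}=PB\phi^{(t)}/\lambda^{(t)}$.
\ENDFOR
\RETURN The limits of $\lambda^{(t)}$ and $\theta^{(t)}$, as estimates of $\lambda$ and $\theta$.
\end{algorithmic}
\end{algorithm}

Since $M\one=\one$, the vector $\theta^{(t)}$ is a positive multiple of $PM^t\theta^{(0)}$. Note that the estimate of $\lambda$ is the normalizing factor, rather than an empirical correlation of the two outputs.

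\subsection{Notation}

A function of $Y$ is identified with its vector of sample values. We write $(n)_v=n(n-1)\cdots(n-v+1)$ and $X_S=(X_i)_{i\in S}$. The Frobenius norm is $\|\cdot\|_F$, the adjugate is $\adj$, and $A_{IJ}$ is the submatrix with rows $I$ and columns $J$. The operator $h\otimes h$ maps $f$ to $\langle h,f\rangle h$. Integrals without a specified measure are taken against products of copies of $\mu$ and $\nu$. Finally,
$$
q_n(z)=\det(\Id-zM)=\sum_{m=0}^n(-z)^ma_m,\qquad \sigma_j=\tr (T^*T)^j=\sum_{m\ge0}\rho_m^{2j},
$$
so that $1\le\sigma_j\le\sigma_1=\|r\|_2^2$. Constants may change from line to line and never depend on $n$.

\section{Main results}

\subsection{Spectral Convergence}

The following assumption is in force throughout.

\begin{assumption}\label{assum}
(1) $(X,Y)$ has finite mean square contingency; (2) $\rho_1<1$; (3) $k\ge2$ is fixed, and the two graphs are built by $k$-neighbor rules with independent auxiliary randomness.
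\end{assumption}

Let $1=\hat\lambda_0,\hat\lambda_1,\dots$ be the eigenvalues of $M$, repeated by algebraic multiplicity and listed by decreasing modulus.

\begin{theorem}\label{thm:main}
Fix $m\ge1$. If $k\rho_m^2>1$, then $\hat\lambda_m\to\rho_m^2$ in probability. Otherwise $|\hat\lambda_m|\le1/k+o_P(1)$.
\end{theorem}

The threshold does not depend on the dimensions, the marginals or $\Delta$. For a bivariate normal pair with correlation $\rho\in(0,1)$, for example, the eigenvalues outside the disc converge to those powers $\rho^{2m}$ that exceed $1/k$.

\begin{corollary}\label{cor:ace}
Suppose that $k\lambda>1$ and $\rho_1>\rho_2$. With probability tending to one, Algorithm~\ref{alg:ace} converges from every starting vector outside a hyperplane and returns $\hat\lambda_1$, which is a consistent estimate of $\lambda$.
\end{corollary}

\subsection{Optimal Transformations}

The eigenvector keeps a non-vanishing amount of noise, which can be computed exactly.

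\begin{theorem}\label{thm:vec}
Suppose that $k\lambda>1$, $\rho_1>\rho_2$ and $r$ is bounded. Start Algorithm~\ref{alg:ace} at a bounded function $g$ with $\E g(Y)=0$ and $\langle g,\theta\rangle>0$. With probability tending to one, $\lambda^{(t)}\to\hat\lambda_1$ and $\theta^{(t)}$ has a limit $\hat\theta$. For every $\zeta$ with $\max(\rho_2^2,1/k)/\lambda<\zeta<1$,
$$
\sup_{t\ge1}\zeta^{-t}\|\theta^{(t)}-\hat\theta\|_n=O_P(1).
$$
For every $f\in L^2(\nu)$, in probability,
$$
\langle f,\hat\theta\rangle_n\longrightarrow\sqrt{\frac{k\lambda-1}{(k-1)\lambda}}\;\langle f,\theta\rangle .
$$
\end{theorem}

Thus a given accuracy is reached after a number of iterations that does not grow with $n$, each costing $O(kn)$ operations. The fraction of the variance of $\hat\theta$ not explained by $\theta$ tends to $(1-\lambda)/((k-1)\lambda)$.

\subsection{Sharpness of the Threshold}

For real data and $n$ divisible by $k+1$, the \emph{block rule} sorts the sample, breaking ties at random, and cuts it into consecutive blocks of size $k+1$. It joins each point to the others in its block. It satisfies (N1)--(N3).

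\begin{proposition}\label{prop:sharp}
Suppose that $k\lambda\le1$.
\begin{enumerate}
\item Start Algorithm~\ref{alg:ace} at a bounded nonzero function $g$ of mean zero, and let $f\in L^2(\nu)$. For each $t$, $\lambda^{(t)}$ and $\langle f,\theta^{(t)}\rangle_n$ converge in probability as $n\to\infty$. Their limits tend to $1/k$ and $0$ as $t\to\infty$.
\item If both graphs use the block rule, then $|\hat\lambda_1|\to1/k$ in probability.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}: Convergence of Eigenvalues}

The proof has four steps. We first give an inequality that separates functions of the $X$-sample from functions of the $Y$-sample. We use it to count small subgraphs, which determines the traces of $M$. The third step bounds the coefficients of $q_n$ up to degree proportional to $n$. The last step deduces that $q_n$ is tight on $\{|z|<k\}$ and identifies its limiting zeros.

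\subsection{Step I: Separating the Two Samples}

The arguments of this step are variants of the tensorization of maximal correlation~\cite{Wits} and of comparison with an erasure channel~\cite{PW}.

Let $s\in L^2(\mu\otimes\nu)$, and let $D,D'$ be bounded positive semidefinite operators on $L^2(\mu)$ and $L^2(\nu)$. We write $s\prec(D,D')$ if
$$
\Big|\int f(x)s(x,y)g(y)\Big|\le\langle f,Df\rangle^{1/2}\langle g,D'g\rangle^{1/2}\quad\text{for all }f,g.
$$

\begin{lemma}\label{lm:tensor}
If $s_i\prec(D_i,D_i')$ for $i\in[n]$, then for all square integrable $F,G$,
$$
\Big|\int F(x)G(y)\prod_is_i(x_i,y_i)\Big|\le\big\langle F,(\textstyle\bigotimes_iD_i)F\big\rangle^{1/2}\big\langle G,(\bigotimes_iD_i')G\big\rangle^{1/2}.
$$
Suppose that $F,G\ge0$ and that the operators preserve positivity. Then for any of the indices with $s_i\ge0$ one may instead use the pair $(h_i\otimes h_i,\Id)$, where $h_i(x)=\|s_i(x,\cdot)\|_2$, or the analogous pair with the sides exchanged.
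\end{lemma}

\begin{proof}
The hypothesis says that the integral operator $S_i$ with kernel $s_i$ equals $D_i^{1/2}W_i(D_i')^{1/2}$ for a contraction $W_i$. A tensor product of contractions is a contraction. For the second assertion, $s_i\prec(S_iS_i^*,\Id)$, and the kernel of $S_iS_i^*$ lies between $0$ and $h_i(x)h_i(x')$.
\end{proof}

Take finite partitions of the two spaces into cells of positive mass. Let $\Pi,\Pi'$ be the associated conditional expectations, and let $\bar r$ be the average of $r$ over products of cells. For $0\le\epsilon<1$ put $N=\epsilon\Id+(1-\epsilon)\Pi$, and define $N'$ likewise.

\begin{lemma}\label{lm:erase}
We have $\bar r\prec(\Pi,\Pi')$. Moreover $r\prec(N,N')$ in each of two cases: (1) the partitions are trivial and $\epsilon=\rho_1$; (2) $\epsilon>0$ and $\|r-\bar r\|_2\le\epsilon(1-\rho_1)$.
\end{lemma}

\begin{proof}
The operator with kernel $\bar r$ is $\Pi T\Pi'$, which gives the first claim. Write $f=f_0+f_1+f_2$ with $f_0=\int f$ and $f_2=f-\Pi f$, and decompose $g$ in the same way. Then $\langle f,Nf\rangle=f_0^2+[f]^2$, where $[f]^2=\|f_1\|^2+\epsilon\|f_2\|^2$. It suffices to show that $|\langle f,Tg\rangle-f_0g_0|\le[f][g]$. In case (1) this is the definition of $\rho_1$. In case (2) the left side is at most
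$$
\rho_1\|f_1\|\|g_1\|+\|r-\bar r\|_2\|f_1+f_2\|\|g_1+g_2\|\le(\rho_1+\|r-\bar r\|_2/\epsilon)[f][g].\qedhere
$$
\end{proof}

Let $K$ contain each index independently with probability $\epsilon$, independently of everything else. Expanding the tensor power gives
\begin{equation}\label{eq:K}
\langle F,N^{\otimes n}F\rangle=\E\Big[\E\big[F\mid K,\ X_K,\ \text{the cells of }X_1,\dots,X_n\big]^2\Big].
\end{equation}
A coordinate carrying $\Id$ in place of $N$ is always revealed. For a coordinate carrying $\Pi$, only the cell is revealed.

\subsection{Step II: Small Subgraphs and Traces}

A \emph{pattern} $H$ is a pair $(H_X,H_Y)$ of loopless directed graphs on $[v]$. A \emph{copy} of $H$ is an injection $[v]\to[n]$ that maps $H_X$ into the $X$-graph and $H_Y$ into the $Y$-graph. The \emph{components} of $H$ are the connected components of $H_X$ and those of $H_Y$, including singletons and ignoring directions. Their number is $\kappa=\kappa_X+\kappa_Y$. A component is a \emph{star} if it consists of one vertex with an edge to each of the others, and has no further edges. Singletons are stars.

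The \emph{incidence graph} $\Gamma(H)$ is a bipartite multigraph whose nodes are the components. Each $i\in[v]$ gives one link, joining its two components $\mathcal C_i$ and $\mathcal C_i'$. Every finite multigraph has a \emph{balanced} orientation, in which the in-degree and out-degree of each node differ by at most one. To get one, join the odd nodes to a new node and follow Euler tours.

Let $F(x)$ be the probability, given the sample $x$, that $H_X$ is a subgraph of the $X$-graph. Define $G(y)$ likewise, and put
$$
\Lambda_n(s_1,\dots,s_v)=(n)_v\int F(x)G(y)\prod_{i\le v}s_i(x_i,y_i)\prod_{i>v}r(x_i,y_i).
$$
For $s_i=f_ir$, this is the expected number of copies of $H$, weighted by the functions $f_i$ at their vertices.

\begin{lemma}\label{lm:pattern}
Fix a pattern $H$. The following hold with $C$ independent of the $s_i$.
\begin{enumerate}
\item[(a)] If $H$ has no singleton component, then $|\Lambda_n|\le C\prod_i\|s_i\|_2$.
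\item[(b)] For every $j$, $|\Lambda_n|\le Cn^{\kappa-v}\|s_j\|_2\prod_{i\ne j}\|s_i\|_\infty$.
\item[(c)] If all components are stars and the $s_i$ are bounded, then
$$
n^{v-\kappa}\Lambda_n\to\prod_{\mathcal C}(k)_{|\mathcal C|-1}\int\prod_is_i(x_{\mathcal C_i},y_{\mathcal C_i'}),
$$
with one integration variable for each component $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $S\subset[n]$ meets every component of $H_X$, and let $p=|[v]\setminus S|$. By (N1), at most $C$ placements of these $p$ vertices outside $S$ produce a copy of $H_X$. By (N2), all placements are equally likely to do so given $X_S$. Hence
\begin{equation}\label{eq:basic}
\E[F\mid X_S]\le C/(n-|S|)_p .
\end{equation}
We apply Lemma~\ref{lm:tensor}, with Lemma~\ref{lm:erase}(1) for the indices $i>v$. Thus $K\subset[n]\setminus[v]$ has inclusion probability $\rho_1$. The event $n-|K|<(1-\rho_1)n/2$ is exponentially unlikely, so it does not affect the polynomial estimates below.

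(a) We may assume $s_i\ge0$. Take a balanced orientation of $\Gamma(H)$. Let $U$ be the set of links leaving $X$-components, and $Q=[v]\setminus U$. Both sets meet every component. Use $(h_i\otimes h_i,\Id)$ on $U$ and the exchanged pair on $Q$. With $h_U=\prod_{i\in U}h_i(X_i)$, the square of the $X$-factor is
$$
\E\big[\E[Fh_U\mid K,X_{K\cup Q}]^2\big]\le Cn^{-|U|}\,\E[Fh_U^2]\le Cn^{-v}\prod_{i\in U}\|s_i\|_2^2 .
$$
The first inequality is Cauchy--Schwarz and \eqref{eq:basic} with $S=K\cup Q$. The second is \eqref{eq:basic} with $S=U$. The $Y$-factor is bounded in the same way with $U$ and $Q$ exchanged.

(b) Replace $s_i$ by the constant $\|s_i\|_\infty$ for $i\ne j$, and use $|s_j|/\|s_j\|_2\prec(\Id,\Id)$. The square of the $X$-factor is $\E[\E[F\mid K,X_{K\cup\{j\}}]^2]$. By Jensen's inequality we may enlarge $\{j\}$ to a set with exactly one vertex in each $X$-component. Then \eqref{eq:basic} gives the bound $Cn^{2(\kappa_X-v)}$. The $Y$-factor is similar.

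(c) By (b), approximation by block averages and multilinearity, it suffices to treat $s_i(x,y)=f_i(x)g_i(y)$ with bounded factors. Let $F'$ be $n^{v-\kappa_X}F\prod_if_i(x_i)$, integrated over $x_1,\dots,x_v$. By (N2),
$$
\E[F'\mid K,X_K]=\frac{n^v}{(n-|K|)_v}\,\E\big[n^{-\kappa_X}W\mid K,X_K\big],
$$
where $W$ is the weighted number of copies of $H_X$ that avoid $K$. The ratio $n^{-\kappa_X}W$ is bounded. By (N3) and the law of large numbers, the weighted number of copies of one star $\mathcal C$ is $n(k)_{|\mathcal C|-1}\int\prod_{i\in\mathcal C}f_i\,d\mu+o_P(n)$. Requiring the copies to avoid $K$ multiplies this by $(1-\rho_1)^{|\mathcal C|}$, up to an error of variance $O(n)$. Overlaps between different stars contribute $O(n^{\kappa_X-1})$. So the display converges in $L^2$ to
$$
\beta_X=\prod_{\mathcal C\subset H_X}(k)_{|\mathcal C|-1}\int\prod_{i\in\mathcal C}f_i\,d\mu .
$$
By \eqref{eq:K}, $\langle F'-\beta_X,N^{\otimes(n-v)}(F'-\beta_X)\rangle\to0$. The same holds on the $Y$-side. Lemma~\ref{lm:tensor} now gives $n^{v-\kappa}\Lambda_n\to\beta_X\beta_Y$.
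\end{proof}

\begin{lemma}\label{lm:walk}
Fix $j,t\ge1$ and bounded functions $f,g$ of $Y$. Then
\begin{equation}\label{eq:trace}
\limsup_n\E|\tr M^j-\sigma_j|\le3j\sigma_1k^{-j},\qquad\|M^t\|_F^2=nk^{-2t}+o_P(n).
\end{equation}
With $\gamma_\ell=\langle g,(T^*T)^\ell g\rangle$, we have in probability
\begin{equation}\label{eq:open}
\begin{aligned}
\langle f,M^tg\rangle_n&\to\langle f,(T^*T)^tg\rangle,\\
\|M^tg\|_n^2&\to V_t:=k^{-2t}\gamma_0+\Big(1-\frac1k\Big)\sum_{\ell=0}^{2t-1}k^{-\ell}\gamma_{2t-\ell}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Each quantity is a sum over one or two walks that alternate between the $Y$-graph and the $X$-graph. Group the walks according to the coincidences among their vertices. Each group is a weighted count of copies of a pattern $H$. Since there are no loops, each step enters a node of $\Gamma(H)$ by one link and leaves it by another. So the walks do not backtrack in $\Gamma(H)$. We use the truncations $r_p=r\one\{r\le p\}$, letting $p\to\infty$ after $n\to\infty$.

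\emph{Closed walks.} Their patterns have no singleton component. By Lemma~\ref{lm:pattern}(a), replacing $r$ by $r_p$ changes an expected count by $O(\|r-r_p\|_2)$. If some component has three or more vertices, then $\kappa<v$, and the expected count tends to zero by (b). Otherwise $\Gamma(H)$ is a cycle, which the walk traverses a whole number of times. Let $W_\ell$ count the alternating closed walks with $2\ell$ distinct vertices that start with a $Y$-step. Then
$$
\E\Big|\tr M^j-k^{-2j}\sum_{\ell\mid j}W_\ell\Big|\to0,
$$
and $\E W_\ell\to k^{2\ell}\sigma_\ell$ by (c).

In $\E W_\ell^2$, disjoint pairs contribute $(k^{2\ell}\sigma_\ell)^2+o(1)$, again by (c). Two intersecting cycles either create a component with at least three vertices, or agree up to starting point and direction. The former case contributes $o(1)$ and the latter at most $2\ell\,\E W_\ell$. Thus $\limsup\operatorname{Var}W_\ell\le2\ell k^{2\ell}\sigma_\ell$. The term $\ell=j$ therefore contributes at most $\sqrt{2j\sigma_1}\,k^{-j}$ to the first bound in \eqref{eq:trace}. The terms $\ell\le j/2$ contribute at most $j\sigma_1k^{-j}$.

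\emph{Open walks.} Their patterns are connected, so each sample point lies in a bounded number of copies. Discarding the copies through points with $r(X_i,Y_i)>p$ changes a count by at most $Cn\,\mathbb P(r(X,Y)>p)$ in expectation. We may therefore work with $r_p$. If $\Gamma(H)$ has a cycle, then $\kappa\le v$, and the count is $o_P(n)$ by (b).

If $\Gamma(H)$ is a tree, two walks with a common start agree for some number of steps and never meet afterwards. In particular all components are stars. Apply (c) to $H$ and to two disjoint copies of $H$; intersecting pairs of copies number $O(n)$. This shows that the count divided by $n$ converges in probability to the expression in (c).

For one walk, this gives the first limit in \eqref{eq:open}. Two walks that agree for exactly $\ell<2t$ steps contribute
$$
k^{-4t}\cdot k^\ell\cdot k(k-1)\cdot k^{2(2t-\ell-1)}\gamma_{2t-\ell}=(1-1/k)k^{-\ell}\gamma_{2t-\ell},
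$$
and two identical walks contribute $k^{-2t}\gamma_0$. Finally, $\|M^t\|_F^2$ counts pairs with a common start and a common end. Identical pairs contribute $nk^{-2t}$, and every other pair creates a cycle in $\Gamma(H)$.
\end{proof}

\subsection{Step III: Coefficients of the Characteristic Polynomial}

In this step $C$ depends only on $k$ and $\Delta$, while $C_\epsilon$ may also depend on $\epsilon$ and the distribution.

\begin{lemma}\label{lm:moment}
For every sufficiently small $\epsilon>0$ there are $\tau>0$ and events $\EE$ of probability tending to one such that
$$
\E[a_m^2\one_\EE]\le C_\epsilon e^{C\epsilon m}k^{-2m}\qquad(1\le m\le\tau n).
$$
\end{lemma}

\begin{proof}
Choose partitions with $\|r-\bar r\|_2\le\epsilon^4/2$, having at most $L$ cells each. For small $\epsilon$, Lemma~\ref{lm:erase}(2) applies. Put
$$
s=|r-\bar r|+\epsilon^4/2,\qquad h(x)=\|s(x,\cdot)\|_2,\qquad\bar h=h/(\Pi h^2)^{1/2}.
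$$
Then $\|h\|_2\le\epsilon^4$. Since $\langle h,f\rangle=\langle(\Pi h^2)^{1/2},\Pi(\bar hf)\rangle$, we have the operator inequality
\begin{equation}\label{eq:h}
h\otimes h\le\epsilon^8\,\bar h\,\Pi\,\bar h .
\end{equation}
Let $n_c$ be the number of sample points in the cell $c$. Let $\EE_X$ be the event that every cell satisfies
$$
n_c\ge n\mu(c)/2,\qquad\sum_{X_i\in c}\bar h(X_i)^2\le2n_c,\qquad\sum_{X_i\in c}\operatorname{indeg}(i)\le(1+\epsilon)kn_c .
$$
It is invariant under relabeling. Its probability tends to one by the law of large numbers and (N3). Define $\EE_Y$ likewise, and set $\EE=\EE_X\cap\EE_Y$. We take $\tau$ small enough that $4m\le\epsilon^2n_c$ on these events.

\smallskip
\emph{(i) Cancellation.} By the Cauchy--Binet formula,
$$
a_m=\sum_{|I|=|J|=m}\det A_{IJ}\det B_{JI}.
$$
Thus $a_m^2$ is a sum over \emph{shapes} $\omega=(I,J,I',J')$, consisting of four $m$-sets. The vertices of $\omega$ are the elements of their union. The \emph{type} of a vertex records which of the four sets contain it. A type is \emph{odd} or \emph{even} according to the number of these sets. By (N2), the function
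$$
F_\omega(x)=\E[\one_{\EE_X}\det A_{IJ}\det A_{I'J'}\mid X_{[n]}=x]
$$
changes sign when two coordinates of the same odd type are exchanged.

The expectation of the term $\omega$ is $\int F_\omega G_\omega\prod_ir(x_i,y_i)$, where $G_\omega$ is the analogous function of $y$. Expand $r=\bar r+(r-\bar r)$ at the odd vertices. A term vanishes if more than $L$ vertices of one odd type receive $\bar r$. Indeed, split the integral according to the cells of their $x$-coordinates. Two of them share a cell, and exchanging these two coordinates changes only the sign of $F_\omega$.

There are eight odd types, so at most $8L$ odd vertices receive $\bar r$ in a surviving term. At each of them use $\bar r\le C_\epsilon\,\epsilon^4/2$. Taking absolute values and summing the terms, we get the bound
\begin{equation}\label{eq:positive}
C_\epsilon\int|F_\omega||G_\omega|\prod_{i\text{ odd}}s(x_i,y_i)\prod_{i\text{ even}}(\bar r+s)(x_i,y_i)\prod_{i\notin\omega}r(x_i,y_i).
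\end{equation}

\smallskip
\emph{(ii) Separation.} An \emph{$X$-diagram} of shape $\omega$ is a pair of bijections $I\to J$ and $I'\to J'$ along edges of the $X$-graph. It has $2m$ edges, counted with multiplicity. A \emph{$Y$-diagram} is defined in the same way with the reversed $Y$-graph. Each product of two minors is bounded in absolute value by $k^{-2m}$ times the number of diagrams. No diagram has a singleton component.

Expand $\bar r+s$ in \eqref{eq:positive}, and call the vertices receiving $\bar r$ \emph{neutral}. All neutral vertices are even. We color each other vertex of $\omega$ either $X$ or $Y$. For an $X$-diagram, the vertices of color $Y$ are \emph{fixed} and the others are \emph{free}. For a $Y$-diagram the two colors exchange roles. A diagram is \emph{admissible} if each of its components has a free vertex.

Given an $X$-diagram, a $Y$-diagram and the neutral set, some coloring makes both diagrams admissible. Take a balanced orientation of their incidence graph, and color each non-neutral link by the side that it leaves. Hence we obtain an upper bound by summing over all colored shapes and counting only admissible diagrams.

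Now apply Lemma~\ref{lm:tensor}. Use $(\Pi,\Pi')$ at neutral vertices and $(N,N')$ outside $\omega$. At vertices of color $X$ use $(h\otimes h,\Id)$ and then \eqref{eq:h}, and treat color $Y$ symmetrically. Each non-neutral vertex yields a factor $\epsilon^4$, which we divide equally between the sides. For a colored shape $\omega$, let $Q$ and $U$ be its fixed and free vertices on the $X$-side. Put
$$
\hat F_\omega=\one_{\EE_X}\,k^{-m}\,\#\{\text{admissible $X$-diagrams of shape }\omega\}\;\epsilon^{2|Q|}\prod_{i\text{ of color }X}\epsilon^2\bar h(X_i).
$$
Let $K\subset[n]$ be as in \eqref{eq:K}. Let $\GG_Q$ be generated by $K$, $X_{K\cup Q}$ and the cells of all sample points. Cauchy--Schwarz over the colored shapes gives
\begin{equation}\label{eq:sep}
k^{2m}\E[a_m^2\one_\EE]\le C_\epsilon(\Sigma_X\Sigma_Y)^{1/2},
\end{equation}
where
$$
\Sigma_X=\sum_\omega(1-\epsilon)^{-|U|}\,\E\big[\one\{K\cap U=\emptyset\}\,\E[\hat F_\omega\mid\GG_Q]^2\big]
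$$
and $\Sigma_Y$ is analogous. We show that $\Sigma_X\le C_\epsilon e^{C\epsilon m}$. The proof for $\Sigma_Y$ is the same.

\smallskip
\emph{(iii) Exchangeability.} The \emph{class} $\alpha$ of a free vertex is its type together with its color, neutral or $X$. There are at most $30$ classes. Let $u_{\alpha c}$ count the free vertices of class $\alpha$ in the cell $c$. Put $u_c=\sum_\alpha u_{\alpha c}$ and $u=\sum_cu_c\le4m$. There are at most $(4m+1)^{30L}$ arrays $(u_{\alpha c})$, so it suffices to bound the contribution of one array.

Fix the array, and for the moment fix $Q$ together with the types of its vertices. Let $Z_Q$ be the sum of $\hat F_\omega$ over all colored shapes with these data. It does not depend on $K$. The number of those shapes whose free vertices avoid $K$ is
$$
\PP=\prod_c\frac{(n_c')_{u_c}}{\prod_\alpha u_{\alpha c}!},
$$
where $n'_c$ counts the indices in $c$ outside $K\cup Q$. Given $\GG_Q$, these indices are exchangeable within each cell. So the $\PP$ shapes have the same conditional expectation, which is at most $\E[Z_Q\mid\GG_Q]/\PP$. By Jensen's inequality, their contribution to $\Sigma_X$ is at most $(1-\epsilon)^{-u}\E[Z_Q^2\one\{\PP>0\}/\PP]$.

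We integrate over $K$ on the event $\EE_X$. Except with probability $Le^{-n/C_\epsilon}$, each cell contains at most $2\epsilon n_c$ elements of $K$. In that case every factor of $(n_c')_{u_c}$ is at least $(1-3\epsilon)n_c$. On the exceptional event use $1/\PP\le1$. After decreasing $\tau$, the multinomial theorem gives
$$
\prod_{\alpha,c}\frac{n_c^{u_{\alpha c}}}{u_{\alpha c}!}\le\frac{(30n)^u}{u!}\le e^{n/C_\epsilon}.
$$
Set $\xi_{\alpha c}=(u_{\alpha c}/n_c)^{1/2}$. Combining the two cases and using Stirling's formula, we get
\begin{equation}\label{eq:stirling}
\E_K\frac{\one\{\PP>0\}}{\PP}\le C_\epsilon(1-3\epsilon)^{-u}\prod_{\alpha,c}\frac{u_{\alpha c}!}{n_c^{u_{\alpha c}}}\le C_\epsilon e^{C\epsilon m}e^{-u}\prod_{\alpha,c}\xi_{\alpha c}^{2u_{\alpha c}} .
\end{equation}
It remains to prove that, on $\EE_X$,
\begin{equation}\label{eq:Xi}
\sum_QZ_Q^2\prod_{\alpha,c}\xi_{\alpha c}^{2u_{\alpha c}}\le e^{(1+C\epsilon)u}.
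\end{equation}

\smallskip
\emph{(iv) Summing over clusters.} Give a colored $X$-diagram of any size a weight $k^{-1/2}$ for each edge, times an \emph{activity} for each vertex. The activity of a fixed vertex is $\epsilon^2$. A free vertex $i$ of class $\alpha$ in the cell $c$ has activity $\xi_{\alpha c}$ if it is neutral, and $\epsilon^2\bar h(X_i)\xi_{\alpha c}$ if it has color $X$. The left side of \eqref{eq:Xi} is at most the total weight $\Xi$ of the ordered pairs of admissible colored diagrams that have the same fixed vertices.

Let $w_i$ and $w_i'$ be the largest activities of $i$ as a neutral vertex and as a vertex of color $X$. On $\EE_X$,
$$
w_i\le\epsilon,\qquad\sum_iw_i^2\le u,\qquad\sum_i(w_i')^2\le2\epsilon^4u .
$$
A vertex occurs at most twice in a pair. Hence we may cap all activities at $\epsilon$, at the cost of a factor $\prod_i\max(1,w'_i/\epsilon)^2\le e^{2\epsilon^2u}$.

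A \emph{cluster} is a connected component of the union of the two diagrams, with all its edges and colors. A \emph{leg} is an occurrence of a vertex in one of the two diagrams. Weights multiply over clusters. So $\Xi\le e^{2\epsilon^2u+\Omega}$, where $\Omega$ is the total capped weight of all possible clusters. By (N1), at most $C^\ell$ clusters with $\ell$ legs contain a given vertex.

Every cluster has at least two free legs. This is clear if it has no fixed vertex. Otherwise it contains a component of each diagram, and admissibility supplies a free leg in each. Therefore the clusters with at least three legs contribute at most
$$
\sum_{\ell\ge3}C^\ell\epsilon^{\ell-2}\sum_i(w_i+w_i')^2\le C\epsilon u .
$$

A cluster with two legs is a component $\{i,j\}$ of one diagram, with both vertices free. Those with a vertex of color $X$ contribute at most $C\epsilon^2u$, by Cauchy--Schwarz and (N1).

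Suppose that both vertices are neutral. Each edge of the component accounts for one membership of $i$ in $I,J,I',J'$. Since $i$ is even, there are at least two edges, and their weight is at most $1/k$. The component is determined by $i$, $j$ and the type of $i$. That type forces $j$ to be an out-neighbor of $i$, or forces it to be an in-neighbor. Using $\xi\xi'\le(\xi^2+\xi'^2)/2$ and the definition of $\EE_X$, we find that these clusters, from both diagrams together, contribute at most
$$
2\cdot\frac1{2k}\sum_{\alpha,c}\xi_{\alpha c}^2(1+\epsilon)kn_c=(1+\epsilon)u .
$$
This proves \eqref{eq:Xi}. Its factor $e^u$ cancels the factor $e^{-u}$ in \eqref{eq:stirling}, and the lemma follows from \eqref{eq:sep}.
\end{proof}

\subsection{Step IV: Zeros of the Characteristic Polynomial}

A rough bound suffices for the remaining coefficients.

\begin{lemma}\label{lm:rough}
For $0<R<k$, both $|q_n(z)|$ and $\|\adj(\Id-zM)\|$ are at most $e^{o_P(n)}$, uniformly on $|z|=R$.
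\end{lemma}

\begin{proof}
The Weierstrass factor $E(w)=(1-w)\exp(\sum_{j=1}^{2t-1}w^j/j)$ satisfies $\log|E(w)|\le2t|w|^{2t}$. For $|w|\ge1$ this is immediate. For $|w|\le1$ it follows from $|1-E(w)|\le|w|^{2t}$~\cite[Lemma~15.8]{Rudin}. Together with Schur's inequality $\sum_i|\lambda_i(W)|^{2t}\le\|W^t\|_F^2$, it gives, for any matrix $W$,
$$
\log|\det(\Id-zW)|\le\sum_{j=1}^{2t-1}R^j|\tr W^j|+2tR^{2t}\|W^t\|_F^2 .
$$
Take $W=M+xy^{\top}$, where $x,y$ have Euclidean norm at most one. Since $\|M\|\le\Delta/k$, the traces and the Frobenius norm differ from those for $M$ by $O(1)$. By \eqref{eq:trace}, the right side is at most $2t(R/k)^{2t}n+o_P(n)$, uniformly in $x,y$. As $t$ is arbitrary, it remains to note that $\det(\Id-zW)=q_n(z)-z\,y^\top\adj(\Id-zM)x$.
\end{proof}

Fix $R<R'<k$, and choose $\epsilon$ in Lemma~\ref{lm:moment} with $e^{C\epsilon}<(k/R)^2$. Then $\sum_{m\le\tau n}|a_m|R^m=O_P(1)$. Lemma~\ref{lm:rough} and Cauchy's estimate on $|z|=R'$ show that $\sum_{m>\tau n}|a_m|R^m=o_P(1)$. By Montel's theorem, $(q_n)$ is tight in the space of analytic functions on $\{|z|<k\}$.

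Every subsequence has a further subsequence along which $q_n$ and the variables $\tr M^j-\sigma_j$ converge jointly in law, say to $q$ and $(\delta_j)_{j\ge1}$. By \eqref{eq:trace} and Fatou's lemma, $\E|\delta_j|\le3j\sigma_1k^{-j}$. Hence $\sum_j\delta_jz^j/j$ is almost surely analytic on $\{|z|<k\}$. Newton's identities pass to the limit and give
\begin{equation}\label{eq:limit}
q(z)=\prod_{m\ge0}(1-z\rho_m^2)\,\exp\Big(-\sum_{j\ge1}\frac{\delta_jz^j}{j}\Big),\qquad|z|<k .
\end{equation}
So the zeros of $q$ in this disc are exactly the points $\rho_m^{-2}<k$, with multiplicity. They are deterministic and do not depend on the subsequence. The zeros of $q_n$ are the reciprocals of the nonzero eigenvalues of $M$. Skorokhod's representation and Hurwitz's theorem now prove Theorem~\ref{thm:main}.\qed

\section{Proof of Corollary~\ref{cor:ace}: Convergence of ACE}

By Theorem~\ref{thm:main}, with probability tending to one, $1>|\hat\lambda_1|>|\hat\lambda_2|$ and $\hat\lambda_1$ is close to $\lambda$. Since $M$ is real, $\hat\lambda_1$ is then real, positive and simple. The matrix $PM$ has the same eigenvalues as $M$, except that $\hat\lambda_0$ is replaced by $0$. The power method for $PM$ therefore converges, with $\lambda^{(t)}\to\hat\lambda_1$, whenever $\theta^{(0)}$ is not orthogonal to the left eigenvector for $\hat\lambda_1$.\qed

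\section{Proof of Theorem~\ref{thm:vec}: Convergence of Transformations}

Since $M$ need not be normal, the location of its eigenvalues does not control its eigenvectors. We need the following extension of Lemma~\ref{lm:moment}.

\begin{lemma}\label{lm:adj}
If $r$ and $g$ are bounded and $R<k$, then
$$
\sup_{|z|\le R}\|A\adj(\Id-zM)g\|_n=O_P(1).
$$
\end{lemma}

\begin{proof}
Write $A\adj(\Id-zM)g=\sum_{m\ge1}(-z)^{m-1}b_m$. By Lemma~\ref{lm:rough} and the argument following it, it suffices to prove the bound of Lemma~\ref{lm:moment} with $\|b_m\|_n^2$ in place of $a_m^2$.

Let $e_i$ be the $i$-th coordinate vector. Expanding $\det(\Id-z(B+ge_i^\top)A)-q_n(z)$ gives
$$
b_m(i)=\sum_{|I|=|J|=m,\ I\ni i}\det A_{IJ}\det B^{(i)}_{JI},
$$
where $B^{(i)}$ is $B$ with its $i$-th column replaced by $g$. So $\|b_m\|_n^2$ is $1/n$ times a sum over shapes with the same $X$-factors as before. Part (i) of the proof of Lemma~\ref{lm:moment} used only those factors and is unchanged.

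The $Y$-diagrams now carry three marks: the root $i$ and its images under the two bijections. These images are arbitrary. The two pairs issuing from the root have bounded weight, and we do not count them as edges when forming components. A $Y$-diagram may therefore have up to three singleton components, all marked. We must show that this costs at most $C_\epsilon m^Cn$ on the right side of \eqref{eq:sep}.

If there are three singletons, the incidence graph has another node of odd degree, because the number of odd nodes is even. Call one such node \emph{distinguished}. Its degree is at least three. Reversing the balanced orientation if necessary, we may assume that at least two links leave it.

Assign the \emph{excess} $-1$ to each singleton, $+1$ to the distinguished component if there is one, and $0$ to every other component. The total excesses $p_X,p_Y$ of the two sides satisfy $p_X+p_Y\ge-2$. Under the coloring of part (ii), a component of excess $p$ has at least $2+p$ vertices, of which at least $1+p$ are free. We take this as the new definition of admissibility. Parts (ii) and (iii) then apply separately to each of the finitely many values of $(p_X,p_Y)$.

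In part (iv), call a cluster \emph{special} if it contains a mark or a distinguished component. A pair of diagrams has at most eight special clusters, and the other clusters are summed as before. A cluster whose components have total excess $p$ has at least $2+p$ free legs. If it has no fixed vertex, this follows from the sizes of its components. Otherwise it has at least two components, and it follows from their numbers of free vertices.

Because $r$ is bounded, so is $\bar h$. After decreasing $\tau$, every free activity is at most $\epsilon\eta$, where $\eta=C_\epsilon\sqrt{m/n}\le1$. Hence the special clusters of excess $p\in[-6,2]$ have total weight at most
$$
n\,\eta^{2+p}\sum_{\ell\ge1}(C\epsilon)^\ell\le C_\epsilon m^2n^{-p/2}.
$$
On the $X$-side the excesses of the special clusters add up to $2p_X$. So the bound on $\Sigma_X$ is multiplied by at most $C_\epsilon m^{16}n^{-p_X}$, and likewise for $\Sigma_Y$. Since $n^{-(p_X+p_Y)/2}\le n$, the proof is complete.
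\end{proof}

Choose $R$ with $\max(\rho_2^2,1/k)<1/R<\zeta\lambda$. By \eqref{eq:limit}, $\sup_{|z|=R}|q_n(z)|^{-1}=O_P(1)$. Together with Lemma~\ref{lm:adj} and the boundedness of $B$, this gives
$$
\sup_{|z|=R}\|M(\Id-zM)^{-1}g\|_n=O_P(1).
$$
With probability tending to one, the only eigenvalues of $M$ with modulus at least $1/R$ are the simple eigenvalues $1$ and $\hat\lambda_1$. Let $\psi$ be the centered spectral component of $g$ for $\hat\lambda_1$. The component for the eigenvalue $1$ is constant, so $P$ removes it. By the residue theorem, for every $t\ge1$,
\begin{equation}\label{eq:res}
\|PM^tg-\hat\lambda_1^t\psi\|_n=\Big\|\frac1{2\pi}\oint_{|z|=R}z^{-t}PM(\Id-zM)^{-1}g\,dz\Big\|_n\le O_P(1)R^{-t},
\end{equation}
where the $O_P(1)$ factor does not depend on $t$.

Since $g$ has mean zero, the sequence $\gamma_\ell/\lambda^\ell$ is bounded and tends to $\langle g,\theta\rangle^2$. As $k\lambda>1$, dominated convergence gives
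$$
\lambda^{-2t}V_t\to\Big(1-\frac1k\Big)\sum_{\ell\ge0}(k\lambda)^{-\ell}\langle g,\theta\rangle^2=\frac{(k-1)\lambda}{k\lambda-1}\langle g,\theta\rangle^2 .
$$
For fixed $t$ the mean of $M^tg$ tends to zero, by \eqref{eq:open} with $f=1$. Divide \eqref{eq:res} by $\hat\lambda_1^t$, let $n\to\infty$ using \eqref{eq:open}, and then let $t\to\infty$. For bounded $f$ we obtain, in probability,
$$
\langle f,\psi\rangle_n\to\langle g,\theta\rangle\langle f,\theta\rangle,\qquad\|\psi\|_n^2\to\frac{(k-1)\lambda}{k\lambda-1}\langle g,\theta\rangle^2>0 .
$$
Thus $\hat\theta=\psi/\|\psi\|_n$ has the stated limit, which extends to $f\in L^2(\nu)$ by approximation. The convergence of $\lambda^{(t)}$ and the rate for $\theta^{(t)}$ follow from \eqref{eq:res}.\qed

\section{Proof of Proposition~\ref{prop:sharp}: Below the Threshold}

\subsection{General Rules}

By \eqref{eq:open}, $\lambda^{(t+1)}\to(V_{t+1}/V_t)^{1/2}$ for $t\ge1$, and $\lambda^{(1)}\to V_1^{1/2}$. Also $\langle f,\theta^{(t)}\rangle_n\to\langle f,(T^*T)^tg\rangle/V_t^{1/2}$, first for bounded $f$ and then by approximation. The square of the last limit is at most $\|f\|^2\gamma_{2t}/V_t$. Since $k\lambda\le1$, the sequence $k^\ell\gamma_\ell$ is nonincreasing, and so
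$$
k^{2t}V_t=\gamma_0+\Big(1-\frac1k\Big)\sum_{\ell=1}^{2t}k^\ell\gamma_\ell\ge t\,k^{2t}\gamma_{2t}.
$$
Hence $\gamma_{2t}/V_t\le1/t$ and $1\le k^2V_{t+1}/V_t\le1+2/t$. This proves (1).

\subsection{The Block Rule}

Here $A=((k+1)P_X-\Id)/k$ and $B=((k+1)P_Y-\Id)/k$, where $P_X$ and $P_Y$ average over blocks. Let $n\ge2(k+1)$. Choose centered unit vectors $x\in\operatorname{ran}P_X$ and $y\in\operatorname{ran}P_Y$ with the largest inner product $\beta$. Then $P_Xy=\beta x$ and $P_Yx=\beta y$.

If $x=y$, then $M$ has a second eigenvalue equal to $1$. Otherwise the plane spanned by $x$ and $y$ is invariant under $A$ and $B$, and each has eigenvalues $1$ and $-1/k$ on it. The determinant of $M$ on this plane is $1/k^2$. In both cases $|\hat\lambda_1|\ge1/k$, and Theorem~\ref{thm:main} gives the matching upper bound. This proves (2).\qed

\section{Conclusion}

With leave-one-out neighbors, ACE does not need consistent smoothers in order to estimate the maximal correlation. A fixed $k>\rho_1^{-2}$ is enough, and the remaining noise affects only the eigenvector, by an explicit amount. Several questions remain open. Our results give no rate in $n$, and Theorem~\ref{thm:vec} is proved only for bounded $r$. Below the threshold we have shown that $|\hat\lambda_1|\to1/k$ for the block rule. For the Euclidean rule we have only the upper bound and Proposition~\ref{prop:sharp}(1). Finally, we treat the predictor as a single vector. The additive version of ACE involves three or more dependent graphs and would require a replacement for Lemma~\ref{lm:tensor}.

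{\small
\begin{thebibliography}{99}

\bibitem{ALS} E.~Abbe, S.~Li and A.~Sly. Learning sparse graphons and the generalized Kesten--Stigum threshold. \emph{Ann. Statist.} 51, 2023.

\bibitem{AC} M.~Azadkia and S.~Chatterjee. A simple measure of conditional dependence. \emph{Ann. Statist.} 49, 2021.

\bibitem{BCG} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem{BCN} C.~Bordenave, S.~Coste and R.~R.~Nadakuditi. Detection thresholds in very sparse matrix completion. \emph{Found. Comput. Math.} 23, 2023.

\bibitem{BLM} C.~Bordenave, M.~Lelarge and L.~Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 2018.

\bibitem{BF} L.~Breiman and J.~H.~Friedman. Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80, 1985.

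\bibitem{Chatterjee} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2021.

\bibitem{Coste} S.~Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. \emph{Electron. J. Probab.} 28, 2023.

\bibitem{CLZ} S.~Coste, G.~Lambert and Y.~Zhu. The characteristic polynomial of sums of random permutations and regular digraphs. \emph{Int. Math. Res. Not.}, 2024.

\bibitem{FBG} K.~Fukumizu, F.~R.~Bach and A.~Gretton. Statistical consistency of kernel canonical correlation analysis. \emph{J. Mach. Learn. Res.} 8, 2007.

\bibitem{KS} H.~Kesten and B.~P.~Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1966.

\bibitem{Koyak} R.~Koyak. Consistency for ACE-type methods. \emph{Ann. Statist.} 18, 1990.

\bibitem{Krzakala} F.~Krzakala, C.~Moore, E.~Mossel, J.~Neeman, A.~Sly, L.~Zdeborov\'a and P.~Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.

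\bibitem{MWL} T.~Michaeli, W.~Wang and K.~Livescu. Nonparametric canonical correlation analysis. In \emph{International Conference on Machine Learning}, 2016.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}, Springer, 2017.

\bibitem{Renyi} A.~R\'enyi. On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.} 10, 1959.

\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.

\bibitem{Stone} C.~J.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.

\bibitem{Wits} H.~S.~Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 1975.

\end{thebibliography}
}

\end{document}
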